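# When Does Laplace Gating Cost a Logarithm? Minimax Hellinger Rates for Gaussian Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of FuseMoE rests on a squared Hellinger bound of order $\log n/n$ for maximum likelihood in Laplace-gated Gaussian mixtures of experts. We determine when this logarithm is necessary. We consider a dense gate, $k\ge2$ linear experts with bounded parameters, and inputs whose density is bounded above and below on the unit ball of $\mathbb R^d$, $d\ge2$. For fixed $k$ and $d$, the minimax squared Hellinger risk has order $\log n/n$ if and only if $d\le 2k-4$. In every higher dimension it is $O(\log\log n/n)$, and this order is exact when $2k-3\le d<8(k-3)/3$. When $d\ge4k-3$ the order is $1/n$. Maximum likelihood attains all of these rates. Under the same assumptions, Softmax gating has rate $1/n$ for every $k$ and $d$.

## 1 Introduction

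A mixture of experts (MoE) uses a gate to decide how much each expert contributes at a given input. In FuseMoE, Han et al. [1] replace the usual inner-product score by the negative distance $-\|W-x\|$ and call the result the Laplace gate. Their over-specified parameter rates all follow from one density bound, their Theorem 3.1: the maximum likelihood estimator (MLE) converges at rate $\sqrt{\log n/n}$. That theorem is stated in total variation and is deduced from a Hellinger bound.

The same bound holds for the Softmax gate [2]. Both models have finitely many parameters, so one might expect the logarithm to be an artifact of the covering argument. For the Laplace gate it is not. The gate has a kink at each centre, and colliding kinks can hide a signal in a very small region of the input space.

**Table 1.** Minimax squared Hellinger risk under the assumptions of Section 2.1. The earlier bound in every row is $O(\log n/n)$ [1, 2].

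| Gate | Dimension | Minimax rate | Attained by the MLE |
|---|---|---|---|
| Laplace | $d\le 2k-4$ | $\log n/n$ | yes |
| Laplace | $2k-3\le d<8(k-3)/3$ | $\log\log n/n$ | yes |
| Laplace | all other $d\le4k-4$ | between $1/n$ and $\log\log n/n$ | up to $\log\log n$ |
| Laplace | $d\ge4k-3$ | $1/n$ | yes |
| Softmax | all $d\ge 2$ | $1/n$ | yes |

**Contributions.** We give two lower-bound constructions. The first hides the location of a signal and forces $\log n$. The second hides its width and forces $\log\log n$. We then prove pointwise inequalities that limit how far the difference of two models can concentrate. They require no separation between centres or between experts. They show that the threshold $d=2k-4$ is exact, and they improve the density bound of [1] in every dimension above it.

## 2 Laplace-Gated Experts and Localized Signals

### 2.1 The Model

Fix $k\ge2$, $d\ge2$ and $B\ge2$. The input $X$ has a density bounded above and away from zero on the closed unit ball $\mathcal X\subset\mathbb R^d$. Let
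$$\Theta=\{(\beta,W,a,b,\nu):\ |\beta|,\|W\|,\|a\|,|b|\le B,\ \ 1/B\le\nu\le B\}.$$
For $G\in\mathcal G_k:=\Theta^k$, the conditional density of $Y$ is
$$p_G(y|x)=\sum_{i=1}^k\frac{e^{\beta_i-\|x-W_i\|}}{\sum_{l}e^{\beta_l-\|x-W_l\|}}\,f(y\mid a_i^\top x+b_i,\nu_i),$$
where $f(\cdot|\mu,\nu)$ is the $N(\mu,\nu)$ density. Components may coincide, so over-specified models are included. The Softmax model has $W_i^\top x$ in place of $-\|x-W_i\|$.

### 2.2 Colliding Centres

This subsection is motivation only. Place the $k$ centres on a line with spacing $\epsilon$, and take as intercepts the coefficients of a finite difference of order $k-1$. The regression function is then a bump of width $\epsilon$ whose tail decays like $\|x\|^{2-k}$. Its squared mass concentrates near the centres when $d\le2k-4$. The bump can be placed anywhere, and searching for it costs $\log n$.

In higher dimensions the experts cannot build such a bump from nothing. However, $q+1$ experts that already carry a signal can adjust $2q+2$ moments, because both their intercepts and their centres can move. This gives a bump with a faster tail. Its location is known but its width is not, and searching over widths costs $\log\log n$.

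## 3 Theoretical Contribution

**Problem Setup.** We observe $n$ independent copies of $(X,Y)$ generated by some $G_*\in\mathcal G_k$. Put
$$h^2(p,p')=\tfrac12\,\mathbb E_X\!\int\big(\sqrt{p(y|X)}-\sqrt{p'(y|X)}\big)^2dy,\qquad
\mathcal R_n=\inf_{\hat p}\sup_{G_*\in\mathcal G_k}\mathbb E\,h^2(\hat p,p_{G_*}).$$
The infimum is over all conditional density estimators, which may use the law of $X$.

**Maximum Likelihood Estimation.** The MLE $\widehat G_n$ is any measurable maximizer of $\sum_i\log p_G(Y_i|X_i)$ over $\mathcal G_k$.

**Notations.** Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend on $k$, $d$, $B$ and the bounds on the input density, and $n$ is large. We write $\|\cdot\|_2$ for the Lebesgue $L^2(\mathcal X)$ norm. The total variation distance and Kullback–Leibler divergence between joint laws are $V$ and $\mathrm{KL}$.

We begin with the lower bounds.

**Theorem 3.1 (Lower bounds).** *For the Laplace model of Section 2.1, $\mathcal R_n\gtrsim1/n$. Moreover:*

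*(a) if $d\le2k-4$, then $\mathcal R_n\gtrsim\log n/n$;*

*(b) if $d<8(k-3)/3$, then $\mathcal R_n\gtrsim\log\log n/n$.*

The proof is in Appendix B.2. For the converse we must rule out every other way of localizing a signal, including cancellations that use the slopes, the variances or the denominator of the gate. Fix $L\ge1$ and define
$$m_G(x)=\big(\mathbb E_G[Y^\ell\mid X=x]\big)_{\ell=1}^L,\qquad \rho_G(x)=\min\{1,\|x-W_1\|,\dots,\|x-W_k\|\}.$$

**Theorem 3.2 (Pointwise inequalities).** *In the Laplace model, let $G,G'\in\mathcal G_k$ and $F=m_G-m_{G'}$. Let $x\in\mathcal X$ be a centre of neither model. With constants that also depend on $L$:*

*(a) if $d\ge2k-3$, then $\|F(x)\|\lesssim\rho_{G'}(x)^{-d/2}\big(1+\rho_{G'}(x)/\rho_G(x)\big)^{k-2}\|F\|_2$;*

*(b) if $d\ge4k-3$, then $\|F(x)\|\lesssim\min\{\rho_G(x),\rho_{G'}(x)\}^{2-2k}\|F\|_2$.*

The proof is in Appendix B.3. These inequalities control the local entropy of the model and give the following rates.

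**Theorem 3.3 (Upper bounds).** *For the Laplace model of Section 2.1,*
$$\sup_{G_*\in\mathcal G_k}\mathbb E\,h^2(p_{\widehat G_n},p_{G_*})\lesssim
\begin{cases}\log n/n&\text{always},\\ \log\log n/n&\text{if }d\ge2k-3,\\ 1/n&\text{if }d\ge4k-3.\end{cases}$$

The first case is the bound of [1]. The proof is in Appendix B.4. Theorems 3.1 and 3.3 have three consequences (see also Table 1).

**(i)** The Hellinger bound behind [1, Theorem 3.1] is minimax optimal exactly when $d\le2k-4$.

**(ii)** The rate $\log\log n/n$ is exact for $2k-3\le d<8(k-3)/3$. This range is nonempty for every $k\ge8$.

**(iii)** Since $V\le\sqrt2\,h$, the total variation rate of the MLE improves to $\sqrt{\log\log n/n}$ for $d\ge2k-3$, and to $n^{-1/2}$ for $d\ge4k-3$. By Lemma B.2, the rates in Table 1 also hold for the risk $\mathbb E\,\mathrm{KL}(p_{G_*},\hat p)$, which is the excess log-loss.

**The Role of the Gate and of the Loss.** The logarithms disappear if we change the gate to Softmax or the loss to total variation.

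**Theorem 3.4 (Comparisons).** *Under the assumptions of Section 2.1:*

*(a) in the Softmax model, the minimax squared Hellinger risk has order $1/n$, and the MLE attains it;*

*(b) in the Laplace model with known input law, some estimator satisfies $\sup_{G_*}\mathbb E\,V(\hat p,p_{G_*})\lesssim n^{-1/2}$.*

The proof is in Appendix B.5.

## 4 Discussions and Limitations

Laplace gating was proposed in part for its parameter estimation rates. Our results identify a cost. When $k\ge d/2+2$, its worst-case excess log-loss exceeds that of the Softmax model by a factor of order $\log n$, whatever the estimator.

We do not locate the exact transition between $\log\log n/n$ and $1/n$; this is the third row of Table 1. The lower bounds are minimax statements and do not describe the risk at a fixed $G_*$. We do not decide whether the MLE itself is free of logarithms in total variation when $d<4k-3$. Top-$K$ routing, unbounded gate biases, and growing $k$ or $d$ are outside our analysis.

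# Appendix

## A Related Works

**MoE Theory.** Density rates with a logarithmic factor are proved for Softmax, Laplace and hierarchical gates in [2], [1] and [3]. Ghosh, Nguyen and Rinaldo [4] obtain regression rates for dense and sparse MoE that are minimax optimal up to logarithms. Zhang and Zhang [5] determine the algebraic exponent $\bar r$ that enters the parameter rates of [1]. None of these works decides whether the logarithm is necessary.

**Logarithmic Phase Transitions.** The closest precedent is the work of Shen, Han and Han [6], which builds on [7]. They find a transition between $\log\log n$ and $\log n$ for univariate free-knot splines, at the number of pieces needed to build a localized signal. The distinction between searching over locations and searching over scales comes from this literature. Here the signals have tails, the threshold depends on the input dimension, and the model is a ratio.

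**Techniques.** Local entropy removes logarithms for smooth location mixtures [8, 9], and [9] compares Hellinger distance with moments. Moment matching, interpolation and clustering of atoms by scale are used in [10, 11]. Finitely generated ideals are standard tools for singular models [12] and for analytic families [13]. The rank argument in Lemma B.4 is a catalecticant bound [14]. Bounding local entropy through a local envelope follows [15].

## B Proof of Theoretical Results

### B.1 Two Analytic Tools

All four lemmas of this appendix are proved in Appendix C.

**Lemma B.1 (Analytic families).** *(a) Let $e_1,\dots,e_J$ be holomorphic near $\theta_0$, and let $\Omega$ be a complex neighbourhood of $\theta_0$. There are a constant $C$ and a neighbourhood $\Omega'$ of $\theta_0$ with the following property. Every bounded holomorphic $f$ on $\Omega$ whose germ at $\theta_0$ lies in the ideal $(e_1,\dots,e_J)$ satisfies $|f|\le C\sup_\Omega|f|\cdot\max_j|e_j|$ on $\Omega'$.*

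*(b) Let $U$ be a connected complex manifold, and let $Z\subset U$ be a closed ball of $\mathbb R^{\dim U}$ in some chart. Let $\Phi$ be holomorphic near $\{\theta_0\}\times U$. For every compact $K\subset U$ and every sequence $\theta\to\theta_0$, eventually $\sup_K|\Phi(\theta,\cdot)|\le C_K\|\Phi(\theta,\cdot)\|_{L^2(Z)}$.*

**Lemma B.2 (Moments).** *There is $L=L(k)$ such that, for either gate and every $\eta>0$,*
$$|\log p_G(y|x)-\log p_{G'}(y|x)|\le C_\eta e^{\eta y^2}\|m_G(x)-m_{G'}(x)\|.\tag{1}$$
*Moreover, $h^2(p_G,p_{G'})\asymp \mathrm{KL}(p_G,p_{G'})\asymp\|m_G-m_{G'}\|_2^2$.*

Outside Appendix B.3 and the lemmas stated there, $L$ has this value.

### B.2 Proof of Theorem 3.1

All hypotheses have $a_i=0$ and $\nu_i=1$. Comparing $b_i\equiv0$ with $b_i\equiv n^{-1/2}$ gives $\mathcal R_n\gtrsim1/n$ by the two-point method.

If $\max_i|b_i|\lesssim n^{-1/3}$, then each coordinate of $m_G(x)$ is a fixed affine function of $\mathbb E_G[Y|x]$, up to $O(n^{-2/3})$. By Lemma B.2 and Fano's inequality, we obtain $\mathcal R_n\gtrsim\log M/n$ once we construct $M\to\infty$ such models whose regression functions have pairwise $L^2$ distances of order
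$$\Delta:=c\sqrt{\log M/n}.$$
Here $c$ is a small constant, and the implied constants must not depend on it.

Let $g(x)=e^{-\|x\|}$. For a signed measure $\mu$ on $\mathbb R$, write $g*\mu(x)=\int g(x-te_1)\,d\mu(t)$. On bounded sets, $|\partial^\gamma g(x)|\lesssim\|x\|^{1-|\gamma|}$ for $|\gamma|\ge1$. Suppose that $\mu$ is supported in $[-Cr,Cr]$ and annihilates polynomials of degree less than $m$, where $m\ge1$. Then
$$|g*\mu(x)|\lesssim\|\mu\|_{\mathrm{TV}}\;r\Big(\frac r{r+\|x\|}\Big)^{m-1}.\tag{2}$$
This follows from the Lipschitz property of $g$ when $\|x\|\le2Cr$, and from Taylor's theorem otherwise. In both parts we take $\epsilon=n^{-1/(10d)}$.

**Part (a).** Put $m=k-1$, so that $2(m-1)\ge d$. Let
$$\varphi(x)=\sum_{i=0}^m(-1)^i\binom mi g(x-i\epsilon e_1).$$
Set $v^2=\epsilon^{d+2}$ if $2(m-1)>d$, and $v^2=\epsilon^{d+2}\log(1/\epsilon)$ if $2(m-1)=d$. By (2), $\int_{\|x\|\le2}\varphi^2\lesssim v^2$.

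For a large constant $T$ and $T\epsilon\le\|x\|\le\sqrt\epsilon$, Taylor expansion gives
$$\varphi(x)=-\epsilon^m\partial_1^m\|x\|+O\big(\epsilon^m\|x\|^{1-m}(\sqrt\epsilon+1/T)\big).$$
The function $\partial_1^m\|x\|$ is homogeneous of degree $1-m$. It is not identically zero, because $d\ge2$ and $\sqrt{1+t^2}$ is not a polynomial. Integrating over this annulus gives $\int_{\|x\|\le\sqrt\epsilon}\varphi^2\gtrsim v^2$.

Choose $M\asymp\epsilon^{-d/4}$ points $z$ in the ball of radius $1/2$, at mutual distances at least $\epsilon^{1/4}$. For each $z$ and $0\le i\le m$, take
$$\beta_i=0,\qquad W_i=z+i\epsilon e_1,\qquad b_i=(\Delta/v)(-1)^i\tbinom mi.$$
Then $|b_i|\lesssim n^{-1/3}$. The regression function is $(\Delta/v)\varphi(x-z)$ divided by a function of order one. Its $L^2$ norm has order $\Delta$, both on $\mathcal X$ and on the ball of radius $\sqrt\epsilon$ about $z$.

For $z'\ne z$, (2) bounds the integral of $\varphi(x-z')^2$ over that ball by $C\epsilon^{2+3d/4+d/2}=o(v^2)$. All pairwise distances therefore have order $\Delta$. Since $\log M\asymp\log n$, part (a) follows.

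**Part (b).** If $d\le3$, then $k\ge4$ and part (a) applies. So assume $d\ge4$, and set
$$j=\lfloor d/2\rfloor,\qquad q=\lfloor d/4\rfloor,\qquad s=k-q-3.$$
Then $q,s\ge1$ and $j\le2q+1$. Also $2q+4s=4(k-3)-2q>d$, so $2q+4s\ge d+1$.

Let $\eta=1/(6d+12)$ and $\epsilon_0=\epsilon^{1+3\eta}$. The hypotheses are indexed by scales $r\in[\epsilon^{1+2\eta},\epsilon^{1+\eta}]$ in a geometric progression with large constant ratio $T$. There are $M\asymp\log n$ of them. Put
$$K=\Delta\epsilon_0^{-1-d/2},\qquad A=\Delta r^{-1-d/2},\qquad\tau=r/\epsilon_0\ge\epsilon^{-\eta}.$$
We have $A\le K\le n^{-1/3}$.

**Stage 1 – The numerator.** Let $\sigma_0=K\sum_{i=0}^q(-1)^i\binom qi\delta_{i\epsilon_0}$. Consider the map from the masses and positions of $q+1$ atoms to their moments of orders $0,\dots,2q+1$. At distinct positions and nonzero masses it is a local diffeomorphism, since its Jacobian is a confluent Vandermonde matrix with rescaled columns.

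Apply this at $\sigma_0$, with $K$ as the unit of mass and $\epsilon_0$ as the unit of length. Note that $A\tau^j/K\le1/\tau\to0$. For each $\lambda\in[0,1]$ we obtain a measure $\sigma_0+\zeta$ with $q+1$ atoms, depending continuously on $\lambda$, such that
$$\alpha_r:=\zeta+A(\delta_r-\lambda\delta_{2r})$$
has vanishing moments of orders $0,\dots,j$. In these units, the masses and positions move by $O(A\tau^j/K)$. Hence, with $I=[-k\epsilon_0,k\epsilon_0]$,
$$|\zeta(f)|\lesssim A\tau^j\big(\sup_I|f|+\epsilon_0\operatorname{Lip}_If\big),\qquad
|\zeta(f)|\lesssim A\max_{l\le j}r^l\sup_I|f^{(l)}|.\tag{3}$$
For the second bound, apply the first to $f$ minus its Taylor polynomial of degree $j-1$, and use $|\zeta(t^l)|\lesssim Ar^l$ for $l<j$.

By (3), the moment of $\alpha_r$ of order $j+1$ is $Ar^{j+1}\big(1-2^{j+1}\lambda+O(1/\tau)\big)$. By the intermediate value theorem, we can choose $\lambda$ so that this moment vanishes too.

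**Stage 2 – Localization at scale $r$.** We have $g*\alpha_r(x)=\alpha_r(f)$ with $f(t)=g(x-te_1)-1$.

For $\|x\|\le4r$, this is $O(Ar(r/\|x\|)^{j-1})$. Indeed, the atoms at $r$ and $2r$ contribute $O(Ar)$. For $\zeta$, use the first bound in (3) when $\|x\|\le2k\epsilon_0$, and the second otherwise.

For $\|x\|\ge4r$, subtract from $f$ its Taylor polynomial of degree $j+1$ and use the second bound in (3). This gives $O(Ar(r/\|x\|)^{j+1})$. Since $(d-1)/2\le j\le d/2$, the two cases combine to
$$|g*\alpha_r(x)|\lesssim\Delta\|x\|^{-d/2}\min\{\|x\|/r,\ r/\|x\|\}^{1/2}.\tag{4}$$
In particular $\|g*\alpha_r\|_2\lesssim\Delta$.

On the ball $\|u-e_1\|\le1/4$,
$$(Ar)^{-1}g*\alpha_r(ru)=-\|u-e_1\|+O(r)+\chi_r(u).$$
Here $\chi_r$ collects the contributions of $\zeta$ and of the atom at $2r$. Applying (3) to derivatives in $x$ shows that $\chi_r$ is uniformly bounded in $C^2$. The function $\|u-e_1\|$ is not $C^1$, so by the Arzelà–Ascoli theorem it has positive $L^2$ distance from any bounded subset of $C^2$. Thus $g*\alpha_r$ has norm $\gtrsim Ar^{1+d/2}=\Delta$ on the ball of radius $r/4$ about $re_1$. By (4), every other $g*\alpha_{r'}$ has norm $\lesssim\Delta/\sqrt T$ there.

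**Stage 3 – The denominator.** So far we have used $q+3$ centres, namely the atoms of $\sigma_0+\alpha_r$. All lie within $2r=o(\epsilon)$ of the origin. Give them a common gate weight. Add $s$ further centres near $\epsilon,\dots,s\epsilon$, with free positions and weights.

These $2s+1$ unknowns can be chosen so that the resulting gate measure $\pi_r$ has the same moments of orders $0,\dots,2s$ as
$$\pi_0=(q+3)\delta_0+\sum_{i=1}^s\delta_{i\epsilon}.$$
This is the implicit function theorem in units of $\epsilon$. The Jacobian at $\pi_0$ is a confluent Vandermonde matrix with a simple node at $0$ and double nodes at $1,\dots,s$. All $k$ weights tend to one.

For each atom $t$ of $\pi_r$, take
$$W=te_1,\qquad e^\beta=\pi_r(\{t\}),\qquad b=(\sigma_0+\alpha_r)(\{t\})/\pi_r(\{t\}).$$
This model lies in $\mathcal G_k$ and has $|b|\lesssim n^{-1/3}$. Its regression function is
$$\frac{g*\sigma_0}{g*\pi_0}+\frac{g*\alpha_r}{g*\pi_r}+\frac{(g*\sigma_0)\,\big(g*(\pi_0-\pi_r)\big)}{(g*\pi_0)(g*\pi_r)}.$$
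The first term does not depend on $r$. By (2), the last term is at most $CK\epsilon^2\big(\epsilon/(\epsilon+\|x\|)\big)^{q+2s-1}$ in absolute value. Since $q+2s-1\ge(d-1)/2$, its $L^2$ norm is
$$\lesssim K\epsilon^{(d+3)/2}=\Delta\epsilon^{1/4}.$$
For $T$ large, Stage 2 now shows that all pairwise distances have order $\Delta$. Since $\log M\asymp\log\log n$, part (b) follows. ∎

### B.3 Proof of Theorem 3.2

We use two facts about polynomials of bounded degree. The sup norm on the unit ball, written $\|\cdot\|$, is multiplicative up to constants. It is also bounded by a constant times the supremum over any subset of half the volume (the Remez inequality [22]). For a univariate polynomial, put $|P|_\epsilon=\max_{t\in\mathbb C,\,|t|\le\epsilon}|P(t)|$. By scaling, these norms are multiplicative up to constants that do not depend on $\epsilon$.

**Charges.** A *charge* is a formal sum $\mu=\sum_{i=1}^N\gamma_i\delta_{w_i}$ with $N\le2k$. The $w_i$ lie in a fixed bounded subset of $\mathbb R^d$, and the $\gamma_i$ are real polynomials of degree at most $L$. Define
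$$t_i(u)=\|w_i\|^2-2u\cdot w_i,\qquad M_j(u)=\sum_i\gamma_i(u)t_i(u)^j,\qquad\|\mu\|=\max_{j<2k}\|M_j\|.$$
The $M_j$ are related to the sums $\sum_i\gamma_i(u)\|u-w_i\|^{2j}$ by a unitriangular polynomial matrix. Hence a bounded shift of the origin changes $\|\mu\|$ by a bounded factor.

If $\sum_{j<N}f_jt^j$ is the Hermite interpolant of a function $f$ at the nodes $t_i(u)$, then
$$\sum_i\gamma_i(u)f(t_i(u))=\sum_{j<N}f_jM_j(u).\tag{5}$$
For fixed $u$, define polynomials in $t$ by
$$P(t)=\prod_i(t-t_i(u)),\qquad\frac{Q_\mu(t)}{P(t)}=\sum_i\frac{\gamma_i(u)}{t-t_i(u)}.$$
Expanding at $t=\infty$ shows that $|Q_\mu|_1\lesssim\|\mu\|$ for $u\in\mathcal X$.

Let $\mathcal U$ be the set of $u\in\mathcal X$ with $|t_i(u)-t_l(u)|\ge c\|w_i-w_l\|$ for all $i,l$. Its complement lies in a bounded number of slabs of width $c$. We fix $c$ so that $\mathcal U$ has at least half the volume of $\mathcal X$.

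**Blocks.** For $\epsilon\lesssim1$, an *$\epsilon$-block* is a set $\mathcal B$ of atoms that have norm $\lesssim\epsilon$ and lie at distance $\gtrsim\epsilon$ from all other atoms. Write $M_j^{\mathcal B}$ for the sum $M_j$ restricted to $\mathcal B$, and put
$$[\mu]_{\mathcal B}=\max_{j\le4k+L}\epsilon^{-j}\|M_j^{\mathcal B}\|.$$
If no atom is at the origin, sort the atoms by norm and cut wherever two consecutive norms have ratio greater than $2$. Each piece $\mathcal B$ is an $\epsilon_{\mathcal B}$-block, where $\epsilon_{\mathcal B}$ is its smallest norm. We call these the *radial blocks*.

Finally, let $\psi_R(s)=\sinh(R\sqrt s)/R$ for $0<R\le1$, and $\psi_0(s)=\sqrt s$.

**Lemma B.3 (Growth).** *(a) For an $\epsilon$-block $\mathcal B$, $u\in\mathcal U$ and $j\le4k+L$,*
$$\epsilon^{-j}|M_j^{\mathcal B}(u)|\lesssim\epsilon\,|Q_\mu|_\epsilon/|P|_\epsilon.\tag{6}$$
*Consequently $[\mu]_{\mathcal B}\lesssim\epsilon^{1-N}\|\mu\|$.*

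*(b) If no atom is at the origin, then $\big|\sum_i\gamma_i(0)\psi_R(\|w_i\|^2)\big|\lesssim\sum_{\mathcal B}\epsilon_{\mathcal B}[\mu]_{\mathcal B}$, where the sum is over the radial blocks.*

**Lemma B.4 (Limits).** *Let $2\le N\le2k$ and $d\ge\max\{2,2N-3\}$. Let $\mathcal V$ be a subspace of dimension $d-N+1$. Consider a sequence of charges with at most $N$ atoms, all tending to $0$, whose coefficients are constant along $\mathcal V$. Suppose that $M_j\to\Lambda_j$ for $j<2k$. Then $\Lambda_j=0$ for $j\ge N$, and for $f$ holomorphic near $0$,*
$$\sum_i\gamma_if(t_i)\to\sum_{j<N}f^{(j)}(0)\Lambda_j/j!.\tag{7}$$
*The convergence is locally uniform in $u\in\mathbb C^d$, and uniform over $f$ bounded on a fixed disc. If $J$ is the largest index with $\Lambda_J\neq0$, then $u\cdot u$ does not divide $\Lambda_J$.*

**Reduction.** Replacing the moments of $Y$ by those of $Y-a_1^\top x$ changes $\|F(x)\|$ by a bounded factor. It therefore suffices to treat a scalar function $F=m-m'$, where
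$$m=\frac1D\sum_i\pi_ic_i\,e^{-\|x-W_i\|},\qquad D=\sum_i\pi_ie^{-\|x-W_i\|},\qquad\pi_i=\frac{e^{\beta_i}}{\sum_le^{\beta_l}}.$$
Primes refer to $G'$. Each $c_i$ is a polynomial of degree at most $L$ in $(a_i-a_1)^\top x$, and each $c_i'$ is one in $(a_i'-a_1)^\top x$.

In part (a), the $c_i$ are constant along a subspace $\mathcal V$ of dimension $d-k+1$. In part (b), the $c_i$ and $c_i'$ are all constant along a subspace $\mathcal V$ of dimension $d-2k+1$. After a rotation, we may regard $\mathcal V$ as fixed.

In the contradiction arguments below we suppress the sequence index and pass to subsequences freely. Constants there may depend on the subsequence.

#### Part (a)

Suppose that along a sequence $(G,G',x)$ the ratio of the left side to the right side tends to infinity. Put
$$R=\rho_{G'}(x),\qquad w_i=(W_i-x)/R,\qquad\mathcal N=R^{-d/2}\|F\|_2.$$
We may assume that all bounded parameters converge. We may also assume that $w_i\to0$ for $i$ in a set $I$, and that every other centre of $G$ or $G'$ is at distance at least $cR$ from $x$.

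**Stage 1 – Analytic continuation.** For any of these other centres $W$, let $\varrho=\|W-x\|$ and $\xi=R(W-x)/\varrho^2$. Both are bounded, so we may assume that they converge, and
$$\|x+Ru-W\|=\varrho\sqrt{1-2u\cdot\xi+(\xi\cdot\xi)(u\cdot u)}.$$
These distances, and hence $m'(x+Ru)$, extend holomorphically to a small fixed complex ball $\|u\|<\tau<1$.

Put $s_i=u\cdot u+t_i(u)$, and evaluate $c_i$ and $m'$ at $x+Ru$. Then
$$\Phi(u):=(FD)(x+Ru)=E(u)-O(u),\qquad O=R\sum_{i\in I}\pi_i(c_i-m')\psi_R(s_i).$$
The function $E$ collects the terms with $i\notin I$ and the terms $\pi_i(c_i-m')\cosh(R\sqrt{s_i})$ with $i\in I$. It is holomorphic on the ball.

Let $U=\{(u,r):\|u\|<\tau,\ r^2=u\cdot u\ne0\}$. This is a double cover of the complement of the cone $u\cdot u=0$ in the ball. It is connected: for real $u$, multiplying by $e^{i\vartheta}$, $0\le\vartheta\le\pi$, and then rotating $-u$ to $u$ joins $(u,r)$ to $(u,-r)$. Extend $\Phi$ to $U$ by setting $\sqrt{s_i}=r\sqrt{1+t_i/r^2}$.

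Regard as free parameters $x$, $R$, the weights, the expert parameters, the $w_i$ with $i\in I$, and the pairs $(\varrho,\xi)$. Then $\Phi$ is a family as in Lemma B.1(b). Along a subsequence, $(\mathcal X-x)/R$ contains a fixed real ball $Z\subset\{0<\|u\|<\tau\}$, and $\|\Phi\|_{L^2(Z)}\lesssim\mathcal N$. Hence $|\Phi|\lesssim\mathcal N$ on compact subsets of $U$. Since $E$ is even in $r$ and $O$ is odd, each of them satisfies this bound.

Every point of the complex ball is the centre of a small circle, in the direction $e_1$, that avoids the cone. By the maximum principle, bounds on compact sets off the cone therefore give local bounds on the whole ball for holomorphic functions. In particular $|E(0)|\lesssim\mathcal N$. If $I$ is empty, this is already a contradiction.

**Stage 2 – Controlling the cluster.** Let $\bar c=\sum_I\pi_ic_i/\sum_I\pi_i$ and $\gamma_i=R\pi_i(c_i-\bar c)$. The charge $\mu=\sum_I\gamma_i\delta_{w_i}$ has $M_0=0$. Write
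$$O=S+H\sum_I\pi_i\psi_R(s_i),\qquad S=\sum_I\gamma_i\psi_R(s_i),\qquad H=R(\bar c-m').$$
The function $H$ is holomorphic on the ball. The factor multiplying it converges on $U$ to a positive multiple of $\psi_{R_\infty}(r^2)$, where $R_\infty=\lim R$. This limit is bounded and has no zero on $U$.

We claim that $\|\mu\|\lesssim\mathcal N$. Otherwise, along a subsequence, $O/\|\mu\|\to0$ on $U$. Lemma B.4 with $N=k$ gives
$$S/\|\mu\|\to S_\infty=\sum_{j=1}^J\Lambda_j(u)\,\psi_{R_\infty}^{(j)}(r^2)/j!,$$
where $J\ge1$ and $u\cdot u$ does not divide $\Lambda_J$. It follows that $H/\|\mu\|$ is locally bounded off the cone, and hence on the ball. Therefore $S_\infty$ is locally bounded near the cone.

However, $u\cdot u$ is square-free, so the cone has a point in the ball at which $\Lambda_J\ne0$. Near that point $|S_\infty|\asymp|r|^{1-2J}$, which is unbounded. This proves the claim.

**Stage 3 – Evaluation at $x$.** By the claim and (7), $|S|\lesssim\mathcal N$ on compact subsets of $U$. The same then holds for $H$, so $|H(0)|\lesssim\mathcal N$. Lemma B.3 gives
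$$|S(0)|\lesssim\|\mu\|\,(\min_I\|w_i\|)^{2-k}\lesssim\mathcal N\,(R/\rho_G(x))^{k-2}.$$
Since $D\asymp1$, we obtain $|F(x)|\lesssim\mathcal N(1+R/\rho_G(x))^{k-2}$, a contradiction.

#### Part (b)

Let $\bar c=\sum_i\pi_ic_i$, and define the charges
$$\pi=\sum_i\pi_i\delta_{W_i},\quad\sigma=\sum_i\pi_i(c_i-\bar c)\delta_{W_i},\quad\pi'=\sum_i\pi_i'\delta_{W_i'},\quad\sigma'=\sum_i\pi'_i(c'_i-\bar c)\delta_{W'_i}.$$
Put $\alpha=\sigma-\sigma'$ and $\omega=\pi'-\pi$. Both $\sigma$ and $\omega$ have $M_0=0$. With $U_\mu(x)=\sum_i\gamma_i(x)e^{-\|x-w_i\|}$, we have
$$FDD'=U_\alpha D+U_\sigma U_\omega.\tag{8}$$

**Stage 1 – The two terms cannot cancel.** We show that
$$\mathcal M:=\|\alpha\|+\|\sigma\|\|\omega\|\lesssim\|F\|_2.\tag{9}$$
Suppose that $\|F\|_2/\mathcal M\to0$ along a sequence. Let $z_c$ be the distinct limits of the centres, and put $r_c=\|x-z_c\|$. With the origin at $z_c$, the atoms tending to $z_c$ form a $1$-block.

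Consider any one of $\alpha,\sigma,\omega$, rescaled to have bounded norm. By Lemma B.3(a), and Lemma B.4 with $N=2k$, along a subsequence
$$U_\mu\to\sum_cR_c\,e^{-r_c},\qquad R_c=e^{r_c}\sum_j\Lambda_{c,j}\,\phi^{(j)}(r_c^2)/j!,\qquad\phi(s)=e^{-\sqrt s}.$$
The convergence is locally uniform away from the $z_c$. Also $M_0\to\sum_c\Lambda_{c,0}$.

Let $\mathbb K$ be the field generated over $\mathbb R(x)$ by the $r_c$. The polynomial $r_c^2$ is irreducible over $\mathbb R$. Extend its valuation to a valuation $v_c$ of $\mathbb K$, scaled so that $v_c(r_c)=1$. For $j\ge1$, $e^r\phi^{(j)}(r^2)$ is a polynomial in $1/r$ of degree exactly $2j-1$. This gives three properties.

- Either $\Lambda_{c,j}=0$ for all $j\ge1$, so that $R_c=\Lambda_{c,0}$ is a polynomial, or $v_c(R_c)$ is odd and negative. This uses the last assertion of Lemma B.4.
- If $c'\ne c$ and $R_{c'}\neq0$, then $v_c(R_{c'})$ is even, since $\mathbb R(x,r_{c'})$ is unramified at $r_c^2$.
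- If the rescaled norm does not tend to zero, then some $R_c$ is nonzero.

The functions $e^{-r_c-r_{c'}}$, indexed by unordered pairs, are linearly independent over $\mathbb K$. To see this, divide a shortest relation by one of its terms and differentiate. Every term must then be constant. This makes the exponential of a difference of two exponents algebraic, which is impossible because those differences are nonconstant algebraic functions.

We may thus treat the $e^{-r_c}$ as indeterminates in quadratic identities. Let $\lambda=\lim\|\sigma\|\|\omega\|/\mathcal M$. Let $\mathsf A$ and $\mathsf D\ne0$ be the linear forms that are the limits of $U_\alpha/\mathcal M$ and $D$.

If $\lambda=0$, then (8) gives $\mathsf A\mathsf D=0$ with $\mathsf A\ne0$, a contradiction. If $\lambda>0$, it gives
$$\mathsf A\mathsf D+\lambda\,\mathsf S\,\mathsf W=0,$$
where $\mathsf S,\mathsf W\ne0$ are the limits of $U_\sigma/\|\sigma\|$ and $U_\omega/\|\omega\|$.

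By unique factorization, $\mathsf D$ divides $\mathsf S$ or $\mathsf W$. The two cases are symmetric, so suppose $\mathsf S=\kappa\mathsf D$ with $\kappa\in\mathbb K\setminus\{0\}$. The coefficients of $\mathsf D$ are real numbers summing to one. If all coefficients of $\mathsf S$ were polynomials, we would have $\kappa=\sum_c\Lambda_{c,0}=0$. Hence $v_c(\kappa)$ is odd and negative for some $c$.

Now $\mathsf A=-\lambda\kappa\mathsf W$. For $c'\neq c$, parity of $v_c$ forces the coefficient of $\mathsf W$ at $c'$ to vanish. Since $M_0=0$ for $\omega$, the coefficient of $\mathsf W$ at $c$ then has odd negative valuation. So the coefficient of $\mathsf A$ at $c$ has even negative valuation, which is impossible. This proves (9).

**Stage 2 – Evaluation at $x$.** Move the origin to $x$, put $\rho=\min\{\rho_G(x),\rho_{G'}(x)\}$, and form the radial blocks of all $2k$ centres. Write $e^{-\sqrt s}=\cosh\sqrt s-\psi_1(s)$, where the first term is entire. By (5) and Lemma B.3, each of our charges satisfies
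$$|U_\mu(0)|\lesssim\|\mu\|+\sum_{\mathcal B}\epsilon_{\mathcal B}[\mu]_{\mathcal B}\lesssim\|\mu\|\rho^{2-2k}.$$
In view of (8) and (9), it remains to prove
$$\epsilon\epsilon'[\sigma]_{\mathcal B}[\omega]_{\mathcal B'}\lesssim\mathcal M\rho^{2-2k}\tag{10}$$
for any two radial blocks $\mathcal B,\mathcal B'$, with scales $\epsilon,\epsilon'$.

Fix $u$ in the set $\mathcal U$ defined by all $2k$ centres. Let $P$ and $P'$ be the node polynomials of $G$ and $G'$. Then $Q_\alpha=Q_\sigma P'-Q_{\sigma'}P$ and $Q_\omega=Q_{\pi'}P-Q_\pi P'$. Therefore
$$Q_\sigma Q_\omega=PT-Q_\pi Q_\alpha,\qquad T:=Q_\sigma Q_{\pi'}-Q_{\sigma'}Q_\pi.$$
This identity gives $|T|_1\lesssim\mathcal M$.

Let $\epsilon_-\le\epsilon_+$ be the two scales in order. Since $\pi$ is a probability measure, $|Q_\pi|_{\epsilon_+}\lesssim|P|_{\epsilon_+}/\epsilon_+$. The same identity then gives
$$|Q_\sigma|_\epsilon|Q_\omega|_{\epsilon'}\lesssim|Q_\sigma Q_\omega|_{\epsilon_+}\lesssim\mathcal M|P|_{\epsilon_+}/\epsilon_+.$$
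So the product of the right sides of (6) for $\sigma$ and $\omega$ is
$$\lesssim\frac{\epsilon_-\epsilon_+\cdot\mathcal M|P|_{\epsilon_+}/\epsilon_+}{|P|_{\epsilon_+}|P|_{\epsilon_-}|P'|_{\epsilon'}}\lesssim\mathcal M\epsilon_-^{1-2k}.$$
By the Remez inequality and multiplicativity, $[\sigma]_{\mathcal B}[\omega]_{\mathcal B'}\lesssim\mathcal M\epsilon_-^{1-2k}$. Since $\epsilon\epsilon'\lesssim\epsilon_-$ and $\epsilon_-\ge\rho$, this proves (10). ∎

### B.4 Proof of Theorem 3.3

The function $\sqrt{p_G(y|x)}$ is Lipschitz in $G$ with constant $Ce^{-cy^2}$. The Hellinger bracketing entropy at scale $\varepsilon$ is therefore $O(\log(1/\varepsilon))$. As in [1], Theorem 7.4 of [16] then gives, uniformly in $G_*$,
$$\mathbb P\big(h(p_{\widehat G_n},p_{G_*})>t\big)\le Ce^{-cnt^2}\qquad\text{for }t\ge C\sqrt{\log n/n}.\tag{11}$$
This proves the first case. Put $\ell_n=\log\log n$ in the second case and $\ell_n=1$ in the third.

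**Stage 1 – Local entropy.** For $n^{-1/2}\le\Delta\le1$, let
$$\mathcal F_\Delta=\{m_G-m_{G_*}:\ \|m_G-m_{G_*}\|_2\le\Delta\}.$$
We claim that its covering numbers satisfy
$$\log N(\varepsilon\Delta,\mathcal F_\Delta,\|\cdot\|_2)\lesssim\ell_n+\log(1/\varepsilon),\qquad0<\varepsilon<1.\tag{12}$$

Let $T\ge2$. In the second case, call $x$ exceptional for $G$ if $\rho_G(x)<\rho_{G_*}(x)/T$. At an exceptional point with nearest centre $W_i$, we have $\rho_{G_*}(x)\asymp\rho_{G_*}(W_i)$. By Theorem 3.2(a), the integral of $\|F\|^2$ over the exceptional set is
$$\lesssim\Delta^2T^{-(d-2k+4)}\le\Delta^2/T.$$
Off that set,
$$\|F\|\le H:=CT^{2k}\min\{\Delta\rho_{G_*}^{-d/2},1\},\qquad\|H\|_2\lesssim T^{2k}\Delta\sqrt{\log n}.$$

In the third case, call $x$ exceptional if $\min\{\rho_G(x),\rho_{G_*}(x)\}<1/T$. Theorem 3.2(b) bounds the exceptional integral by $C\Delta^2T^{-(d-4k+4)}\le C\Delta^2/T$. Off the exceptional set, $\|F\|\le H:=CT^{2k}\Delta$.

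In both cases $H$ does not depend on $G$. Clipping each coordinate of $F$ to $[-H,H]$ changes $F$ by $O(\Delta/\sqrt T)$ in $L^2$.

Families of sets definable in the real exponential field have finite VC dimension [18, 19]. Each coordinate of $m_G$ therefore forms a VC-subgraph class. Subtracting a fixed function and clipping do not increase the VC index. A VC-subgraph class with envelope $H$ can be covered at radius $t\|H\|_2$, $0<t<1$, by $Ct^{-C}$ balls, where $C$ depends only on the index [17, Theorem 2.6.7]. Taking $T$ to be a large multiple of $\varepsilon^{-2}$ proves (12).

**Stage 2 – Chaining.** Let $\lambda_G=\log(p_G/p_{G_*})$ and $\bar\lambda_G=\lambda_G\mathbf 1\{y^2\le C_0\log n\}$. We have $|\lambda_G|\lesssim1+y^2$. For $C_0$ large, truncation changes expectations by $O(n^{-2})$, and it affects the sample with probability $O(n^{-2})$.

The differences $F=m_G-m_{G'}$ are uniformly bounded and Lipschitz on $\mathcal X$, so $\|F\|_\infty\lesssim\|F\|_2^{2/(d+2)}$. Write $\mathsf P$ for the true law and $\mathsf P_n$ for the empirical law. By (1), for small $\eta$,
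$$\|\bar\lambda_G-\bar\lambda_{G'}\|_{L^2(\mathsf P)}\lesssim\|F\|_2,\qquad\|\bar\lambda_G-\bar\lambda_{G'}\|_\infty\lesssim n^{\eta C_0}\|F\|_2^{2/(d+2)}.$$
Choose $\eta$ so that the second bound is $O(n^{-\gamma})$, for some $\gamma>0$, whenever $\|F\|_2\le4n^{-1/3}$.

Fix $n^{-1/2}\le\Delta\le2n^{-1/3}$. Chain from $G_*$ through $2^{-j}\Delta$-nets of $\mathcal F_\Delta$, for $j\le C\log n$. The final remainder is uniformly $O(n^{-2})$. By (12), level $j$ has at most $e^{C(j+\ell_n)}$ links. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-t}$,
$$\sup_{\|m_G-m_{G_*}\|_2\le\Delta}|(\mathsf P_n-\mathsf P)\bar\lambda_G|\lesssim\Delta\sqrt{\frac{\ell_n+t}n}+\frac{(\log n+t)\log n}{n^{1+\gamma}}+n^{-2}.$$
Take $t=c_1n\Delta^2$ and suppose $n\Delta^2\ge C_1\ell_n$. The right side is then at most $\big(\sqrt{c_1+1/C_1}+o(1)\big)\Delta^2$.

**Stage 3 – Peeling.** Suppose that $\Delta/2<\|m_{\widehat G_n}-m_{G_*}\|_2\le\Delta$. The definition of the MLE and Lemma B.2 give
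$$(\mathsf P_n-\mathsf P)\lambda_{\widehat G_n}\ge\mathrm{KL}(p_{G_*},p_{\widehat G_n})\gtrsim\Delta^2.$$
For $c_1$ small and $C_1$ large, Stage 2 shows that this happens, with no observation truncated, with probability at most $e^{-c_1n\Delta^2}$. Sum over dyadic $\Delta$ between $\sqrt{C_1\ell_n/n}$ and $2n^{-1/3}$, and use (11) for larger distances. This gives $\mathbb E\,h^2\lesssim\ell_n/n$. ∎

### B.5 Proof of Theorem 3.4

**Part (a).** For the Softmax gate, multiply a coordinate of $F=m_G-m_{G'}$ by the two gate denominators. The result is entire in $(G,G',x)$. Lemma B.1(b) with $U=\mathbb C^d$, together with compactness of $\mathcal G_k$, gives $\|F\|_\infty\lesssim\|F\|_2$. So $\mathcal F_\Delta$ has envelope $C\Delta$, and Appendix B.4 applies with $\ell_n=1$. The two-point lower bound is unchanged.

**Part (b).** The sets $\{(x,y):p_G(y|x)>p_{G'}(y|x)\}$ form a definable family, so they have finite VC dimension $v$. When the true joint density belongs to the model, the minimum-distance estimator over these sets has expected total variation error $O(\sqrt{v/n})$ [20, Chapters 6–7]. ∎

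## C Proofs of the Lemmas

### C.1 Proof of Lemma B.1

We use two classical facts [21, Chapter 6]. The ring of holomorphic germs at a point is Noetherian. Its ideals are closed under uniform convergence on a fixed neighbourhood.

**Part (a).** By closedness, the admissible functions $f$ form a Banach space under the sup norm on $\Omega$. This space is the union, over integers $m$, of the sets
$$\{f:\ |f|\le m\max_j|e_j|\ \text{ on the ball of radius }1/m\text{ about }\theta_0\}.$$
These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball about zero.

**Part (b).** The ideal generated by the germs $\Phi(\cdot,u)$, $u\in U$, is generated by finitely many of them, say at $u_1,\dots,u_J$. Put $e(\theta)=\max_j|\Phi(\theta,u_j)|$. By part (a), $\sup_K|\Phi(\theta,\cdot)|\le C_Ke(\theta)$ near $\theta_0$, for each compact $K$.

Suppose that along a subsequence $e(\theta)>0$ and $\|\Phi(\theta,\cdot)\|_{L^2(Z)}/e(\theta)\to0$. By Montel's theorem, $\Phi(\theta,\cdot)/e(\theta)$ has a holomorphic subsequential limit on $U$. The limit is nonzero at some $u_j$ and vanishes on $Z$. This contradicts the identity theorem. ∎

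### C.2 Proof of Lemma B.2

For each $x$, the conditional density is a Gaussian mixture $p_\theta$ with $k$ components. Its parameter $\theta$ lies in a compact set on which all weights and variances are positive.

The moment differences $e_\ell(\theta,\theta')$, $\ell\ge0$, are polynomials. By Hilbert's basis theorem, they all lie in the ideal $(e_0,\dots,e_L)$ for some $L$. On actual mixtures $e_0=0$. It suffices to prove (1) near each pair $(\theta_0,\theta_0')$.

If $p_{\theta_0}\ne p_{\theta_0'}$, then some $e_\ell$ with $1\le\ell\le L$ is nonzero there, because moments determine these mixtures. The bound then follows from $|\log p_\theta(y)|\lesssim1+y^2$.

If the two mixtures are equal, they have the same largest variance $\nu$. On a small complex neighbourhood, both densities are at most $Ce^{-y^2/(2\nu)+\eta y^2/2}$ in modulus. At real points of that neighbourhood, both are at least $ce^{-y^2/(2\nu)-\eta y^2/2}$.

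The difference of the characteristic functions is $\sum_\ell(it)^\ell e_\ell/\ell!$. By closedness of ideals and Fourier inversion, the germ of $p_\theta(y)-p_{\theta'}(y)$ lies in $(e_0,\dots,e_L)$ for each $y$. Now (1) follows from Lemma B.1(a) and the inequality $|\log p-\log p'|\le|p-p'|/\min\{p,p'\}$.

For small $\eta$, (1) gives, at each $x$,
$$2h^2\le\mathrm{KL}\le\int(p-p')\log\frac p{p'}\le\int(p+p')\Big(\log\frac p{p'}\Big)^2\lesssim\max_{\ell\le L}e_\ell^2.$$
Conversely, $|e_\ell|\lesssim h$ by the Cauchy–Schwarz inequality. Integrating over $x$ finishes the proof. ∎

### C.3 Proof of Lemma B.3

**Part (a).** For $u\in\mathcal U$, the nodes $t_i(u)$ of the block have size $\lesssim\epsilon$ and lie at distance $\gtrsim\epsilon$ from the other nodes. Let $\Gamma$ be the boundary of the union of the discs of radius $c'\epsilon$ about the nodes of the block, with $c'$ small. Then
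$$M_j^{\mathcal B}(u)=\frac1{2\pi i}\oint_\Gamma t^j\,\frac{Q_\mu(t)}{P(t)}\,dt.$$
The contour has length $\lesssim\epsilon$. On it, $|t|\lesssim\epsilon$ and $|P(t)|\gtrsim\prod_i(\epsilon+|t_i|)\asymp|P|_\epsilon$. This gives (6). The second assertion follows from $|P|_\epsilon\gtrsim\epsilon^N$, the bound $|Q_\mu|_\epsilon\lesssim\|\mu\|$ and the Remez inequality.

**Part (b).** Fix a radial block $\mathcal B$ of scale $\epsilon$. The main step is to show that the moments are much smaller at the origin than on the unit ball:
$$|M_j^{\mathcal B}(0)|\lesssim\epsilon^{2j}[\mu]_{\mathcal B},\qquad j<2k.\tag{13}$$
This is trivial for $j=0$. For $j\ge1$, consider the identity
$$\sum_{i\in\mathcal B}\gamma_i(u/\lambda)\,e^{\lambda u\cdot w_i-\lambda^2\|w_i\|^2/2}=\sum_{l\ge0}\frac{(-\lambda^2/2)^l}{l!}M_l^{\mathcal B}(u/\lambda).$$
Let $\Psi(u)$ be the coefficient of $\lambda^{2j}$, and let $Z$ be a standard Gaussian vector in $\mathbb R^d$.

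For every polynomial $f$,
$$\mathbb E\big[f(Z)e^{\lambda Z\cdot w-\lambda^2\|w\|^2/2}\big]=\mathbb Ef(Z+\lambda w).$$
The pairing of the left side of the identity with $f$ is therefore $\sum_i\mathbb E[f(Z+\lambda w_i)\gamma_i(Z/\lambda+w_i)]$. This contains no power of $\lambda$ above $\deg f$. So $\Psi$ is orthogonal, under the Gaussian measure, to all polynomials of degree less than $2j$.

From the right side of the identity,
$$\Psi=\sum_{l=j}^{2j+L}\frac{(-1/2)^l}{l!}\big(\text{homogeneous part of }M_l^{\mathcal B}\text{ of degree }2l-2j\big).$$
Let $\Psi_-$ collect the terms with $l<2j$, and $\Psi_+$ the others. Then $\deg\Psi_-<2j$ and $\|\Psi_+\|\lesssim\epsilon^{2j}[\mu]_{\mathcal B}$. Orthogonality of $\Psi$ to $\Psi_-$ gives $\mathbb E\Psi_-(Z)^2\le\mathbb E\Psi_+(Z)^2$. Since $\Psi_-(0)=(-1/2)^jM_j^{\mathcal B}(0)/j!$, this proves (13).

The nodes $t_i(0)=\|w_i\|^2$ of the block lie in $[\epsilon^2,C\epsilon^2]$, where $|\psi_R^{(j)}|\lesssim\epsilon^{1-2j}$. By Newton's formula, the Hermite interpolant of $\psi_R$ has coefficients $|f_j|\lesssim\epsilon^{1-2j}$. By (5) and (13), the block contributes $O(\epsilon[\mu]_{\mathcal B})$. Summing over the blocks finishes the proof. ∎

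### C.4 Proof of Lemma B.4

Add atoms with zero coefficients so that there are exactly $N$. As the nodes tend to zero, the Hermite interpolant of $f$ tends to its Taylor polynomial. So (5) gives (7). Taking $f(t)=t^j$ gives $M_j\to0$ for every $j\ge N$.

Suppose that $u\cdot u$ divides $\Lambda_J$. Choose $z\in\mathcal V^\perp\setminus\{0\}$ such that $\Lambda_J$ does not vanish identically on $z+\mathcal V$. Put
$$\xi_i=\big(\|w_i\|^2-2z\cdot w_i,\ -2\operatorname{proj}_{\mathcal V}w_i\big)\in\mathbb R\times\mathcal V.$$
The coefficients are constant along $\mathcal V$, so for $v\in\mathcal V$,
$$M_j(z+v)=\sum_i\gamma_i(z)\,\langle\xi_i,(1,v)\rangle^j.$$
Hence the functionals $f\mapsto\sum_i\gamma_i(z)f(\xi_i)$ converge on polynomials to a functional $\mathcal L$ that vanishes on monomials of degree greater than $J$. The matrix $(\mathcal L(fg))$, indexed by monomials of degree at most $J$, is a limit of matrices of rank at most $N$. So it has rank at most $N$.

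The form $\mathsf f(v_0,v)=v_0^J\Lambda_J(z+v/v_0)$ is nonzero and divisible by the positive definite quadratic form $\|z\|^2v_0^2+\|v\|^2$. In particular $J\ge2$. Its first partial derivatives are linearly independent. Otherwise $\mathsf f$ would be constant on all lines in some real direction. On each such line it is also divisible by a polynomial of degree two, so it would vanish.

Group the rows and columns of the matrix by degree. The block $(a,b)$ vanishes when $a+b>J$, so the rank is at least the sum of the ranks of the blocks with $a+b=J$. The blocks $(0,J)$ and $(J,0)$ each have rank one. The rank of the block $(1,J-1)$ is the dimension of the span of the first partial derivatives of $\mathsf f$, which is $1+\dim\mathcal V$. These three blocks are distinct, so
$$N\ge\dim\mathcal V+3=d-N+4.$$
This contradicts $d\ge2N-3$. ∎
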